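# A Short Proof of the Hidden State Privacy Bound for Mini-Batch Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Chen and Liu [2025], which bounds the Rényi privacy loss of the last iterate of noisy proximal mini-batch updates with time-varying noise. The original proof uses log-Sobolev inequalities, the Fokker–Planck equation and a differential inequality in the Rényi order. We prove the bound by one backward induction, using Jensen's inequality, the divergence between two Gaussians and the Cauchy–Schwarz inequality for two terms. The proof needs no auxiliary process and no optimization over shifts. It also removes the log-Sobolev hypothesis. The printed theorem needs two corrections: its decay exponent is too large for strictly contractive proximal maps, and its closed form has misplaced indices. We show by examples that both corrections are necessary.

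## 1 Introduction

A model trained with noisy gradients is usually published only once, when training ends. Composition theorems nevertheless charge a privacy cost for every iterate. The hidden state assumption lets the adversary see the last iterate only, so noise injected late in training can also protect records that were used early.

Chen and Liu [2025, Theorem 4.6] quantify this effect for the block updates of their differentially private mini-batch block coordinate descent (DP-MBCD). In their bound, each epoch contributes the cost of one Gaussian mechanism, multiplied by an explicit decay factor. This factor is built from log-Sobolev constants, and it is derived by following the Rényi divergence along a heat flow.

In this paper, we obtain the decay factor by running the analysis backward. We start the two runs at time $t$ from arbitrary points $x$ and $y$, and we bound the divergence between their outputs by a quadratic in $\|x-y\|$. One update preserves this form, and the coefficients can be read off from the bound to be proved. Our contributions are as follows:

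- We give a short, self-contained proof of the bound, for all Lipschitz constants, noise schedules and Rényi orders (Theorem 4.4). It assumes no log-Sobolev inequality.
- Our decay exponent is $1$ in place of $1/L_T^2$, where $L_T$ is a Lipschitz constant of the proximal map. This recovers the bound derived by Chen and Liu when $L_T=1$ and improves it when $L_T>1$ (Corollary 4.5).
- We show that the exponent $1/L_T^2$ is false when $L_T<1$. We also correct the printed closed form, and we show that the original convention of holding the other blocks fixed cannot be dropped (Proposition 4.6).

**Terminology and Notation.** Throughout, $\alpha>1$ and $\|\cdot\|$ is the Euclidean norm. The Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int(dP/dQ)^\alpha\,dQ$, and it is infinite unless $P\ll Q$. For random variables, it refers to their laws. A mechanism is $(\alpha,\varepsilon)$-Rényi differentially private (RDP) if its outputs on any two neighboring datasets have divergence at most $\varepsilon$. We set $0/0=0$ and $a/0=\infty$ for $a>0$. We abbreviate Chen and Liu [2025] as [CL]. Appendix A lists the symbols.

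## 2 Related Works

**Log-Sobolev Analyses.** Chourasia et al. [2021] and Ye and Shokri [2022] treat noise addition as a diffusion, building on Vempala and Wibisono [2019]. For constant noise and no proximal step, the decay factor studied here comes from Ye and Shokri [2022, Lemma 3.2]. Our final average over the position of the differing record is also theirs. [CL] extend this analysis to proximal steps and varying noise.

**Amplification by Iteration.** Feldman et al. [2018] introduced shifted Rényi divergences, and Balle et al. [2019] recast their argument with couplings. Altschuler and Talwar [2022], Kong and Ribero [2024] and Chien and Li [2024] apply shifts to cyclic batches. Bravo et al. [2025] solve the shift optimization problem for a class of moduli of continuity. The simplest earlier treatment of cyclic batches that we know is the shifted interpolation of Bok et al. [2024]. The translation of the noise in our Lemma 4.3 is the idea of Feldman et al. [2018, Lemma 20]. For Gaussian kernels, the same computation appears in Balle et al. [2019, Example 1].

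**Reverse Transport Inequalities.** Divergence bounds that are quadratic in the distance between starting points are dual to the Harnack inequalities of Wang [1997]. The work closest to ours in method is Altschuler and Chewi [2023]. They prove such bounds for two copies of one Markov chain by constructing a shifted process and then optimizing its shifts by induction on the horizon (their Theorem 3.2 and Lemma A.1). We run the induction on the output laws themselves. What we add is an explicit invariant that absorbs the repeated use of the differing record and produces exactly the log-Sobolev decay factor.

## 3 Preliminary

### 3.1 Private Update Scheme

The $n$ records are partitioned once into $m=n/b$ ordered batches of size $b$. The batches are traversed for $K$ epochs, giving $N=Km$ steps. Iteration $j\in\{0,\dots,m-1\}$ of epoch $k\in\{0,\dots,K-1\}$ is step $t=km+j$. For a step size $\eta$ and a prescribed noise schedule $o(k,j)>0$, put $\sigma_t^2=2\eta\,o(k,j)$.

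Let $D,D'$ be datasets that differ in one record. The two runs in $\mathbb R^d$ are

$$\theta_{t+1}=T\big(F_t(\theta_t)+\xi_t\big),\qquad \theta'_{t+1}=T\big(F'_t(\theta'_t)+\xi_t\big),\qquad \xi_t\sim\mathcal N(0,\sigma_t^2\mathbf I).\tag{1}$$

Here $F_t$ and $F_t'$ are the gradient steps $\theta\mapsto\theta-\eta\nabla f(\theta)$ on the current batch, and $T$ is the proximal map of a convex regularizer. Both runs have the same initial law, which is arbitrary. The initial point, the partition and the noise vectors are mutually independent.

If the differing record lies in batch $j_0$, it is used at the steps in

$$I=\{t_0,\dots,t_{K-1}\},\qquad t_k=km+j_0 .$$

**Assumption 3.1** (Lipschitzness and Sensitivity). The maps $F_t,F_t'$ are $L_F$-Lipschitz and $T$ is $L_T$-Lipschitz, where $L_F,L_T>0$. For $t\notin I$, we have $F_t=F'_t$. For $t\in I$, we have $\sup_\theta\|F_t(\theta)-F'_t(\theta)\|\le s:=\eta S_g/b$.

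Thus $S_g$ is the sensitivity of the total gradient of a batch, and the update uses the batch average. By the triangle inequality,

$$\|F_t(x)-F_t'(y)\|\le L_F\|x-y\|+s\,\mathbf 1_{t\in I}.\tag{2}$$

This is the setting analyzed in [CL, Section 4.2]. There $\theta$ is one block, and the other blocks enter $F_t$ as fixed parameters that may vary with $t$. One may also take $\theta$ to be the vector of all released parameters, provided that their joint update has the form (1) and satisfies Assumption 3.1.

### 3.2 Decay Factors

Define $c_t$, also written $c_k^j$ when $t=km+j$, by

$$\frac1{c_0}=0,\qquad \frac1{c_{t+1}}=L_T^2\Big(\frac{L_F^2}{c_t}+\sigma_t^2\Big).\tag{3}$$

These are the log-Sobolev constants of [CL, Lemma C.3]. We use only the recursion that defines them. For $j_0\le t\le N$, put

$$A_t=\prod_{t\le u<N,\ u\notin I}\Big(1+\frac{c_u\sigma_u^2}{L_F^2}\Big).\tag{4}$$

Every index in this product satisfies $u>j_0\ge0$, so $1\le A_t<\infty$.

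## 4 Hidden State Privacy by Backward Induction

### 4.1 Privacy Accounting Analysis

A kernel is a measurable family $(P_z)$ of probability laws on $\mathbb R^d$. We use the Gaussian identity [Mironov, 2017], which follows by completing the square:

$$D_\alpha\big(\mathcal N(x,\sigma^2\mathbf I)\,\big\|\,\mathcal N(y,\sigma^2\mathbf I)\big)=\frac{\alpha\|x-y\|^2}{2\sigma^2}.\tag{5}$$

Our first lemma is the standard inequality behind composition and joint convexity.

**Lemma 4.1** (Mixtures). *Let $\mu\ll\nu$ be probability laws. Let $P,Q$ be kernels with $D_\alpha(P_z\|Q_z)\le\varepsilon(z)<\infty$ for all $z$, where $\varepsilon$ is measurable. Then*

$$D_\alpha\Big(\int P_z\,d\mu\,\Big\|\int Q_z\,d\nu\Big)\le\frac1{\alpha-1}\log\int\Big(\frac{d\mu}{d\nu}\Big)^{\alpha}e^{(\alpha-1)\varepsilon(z)}\,d\nu .$$

*If $\varepsilon$ is constant, the right-hand side equals $D_\alpha(\mu\|\nu)+\varepsilon$.*

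Appendix B.1 contains the proof. We next name the property that the induction preserves.

**Definition 4.2** (Closeness). For $r,B\ge0$, a pair of kernels $(P,Q)$ indexed by $\mathbb R^d$ is *$(r,B)$-close* if

$$D_\alpha(P_x\|Q_y)\le\frac\alpha2\Big(\frac{\|x-y\|^2}{r}+B\Big)\qquad\text{for all }x,y.$$

By (5), this says that the kernels hide their input as well as Gaussian noise of variance $r$ does, up to a fixed cost measured by $B$.

**Lemma 4.3** (Variances Add). *Let $(P,Q)$ be $(r,B)$-close, and let $\xi\sim\mathcal N(0,\sigma^2\mathbf I)$ with $\sigma>0$. Then the kernels $x\mapsto\mathbb E P_{x+\xi}$ and $y\mapsto\mathbb E Q_{y+\xi}$ are $(r+\sigma^2,B)$-close.*

Appendix B.2 contains the proof. These two lemmas suffice for the main theorem.

**Theorem 4.4.** *Suppose that Assumption 3.1 holds. For every fixed partition that places the differing record in batch $j_0$,*

$$D_\alpha(\theta_N\|\theta'_N)\le\varepsilon_K(\alpha,j_0):=\sum_{k=0}^{K-1}\frac{\alpha\,\eta S_g^2}{4b^2\,o(k,j_0)}\cdot\frac1{A_{t_k}}.\tag{6}$$

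*If the partition is uniformly random, then releasing $\theta_N$ is $(\alpha,\varepsilon_K(\alpha))$-RDP with*

$$\varepsilon_K(\alpha)=\frac1{\alpha-1}\log\Bigg(\sum_{j_0=0}^{n/b-1}\frac bn\,e^{(\alpha-1)\varepsilon_K(\alpha,j_0)}\Bigg).\tag{7}$$

*Proof Sketch.* Consider the two kernels that take the state at time $t$ to the output. We show that they are $(r_t,B_t)$-close with $r_t=(A_t-1)/c_t$. Going back through the proximal map divides $r$ by $L_T^2$, and going back through the noise adds $\sigma_t^2$. For $t\notin I$, the result is exactly $L_F^2r_t$, which is what the gradient step requires. For $t\in I$, there is a surplus variance $A_t\sigma_t^2$. It hides the differing record and increases $B$ by $s^2/(A_t\sigma_t^2)$. Appendix B.3 gives the complete proof.

### 4.2 Relation to the Original Statement

Theorem 4.6 of [CL] has the shape of (6) and (7), and its decay factor appears in two forms. Their proof arrives at the *product form* $A_{t_k}^{-1/L_T^2}$ [CL, first line of Eq. (38)]. This is then telescoped into the *printed form* [CL, Eq. (9)].

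By (3), the factor with index $u$ in (4) equals $c_u/(L_F^2L_T^2c_{u+1})$. Exactly $(m-1)(K-k)-j_0$ steps after $t_k$ lie outside $I$. Telescoping therefore gives

$$A_{t_k}=\frac{c_k^{j_0+1}}{c_K^{0}}\Big(\frac1{L_F^2L_T^2}\Big)^{(m-1)(K-k)-j_0}\prod_{l=k+1}^{K-1}\frac{c_l^{j_0+1}}{c_l^{j_0}}.\tag{8}$$

The printed form has $c_K^{m-1}$ in place of $c_K^0$, and its product runs over $k\le l\le K$. It thus equals $(\rho_k/A_{t_k})^{1/L_T^2}$, where

$$\rho_k=\frac{c_k^{j_0}}{c_k^{j_0+1}}\cdot\frac{c_K^{m-1}}{c_K^0}\cdot\frac{c_K^{j_0}}{c_K^{j_0+1}}.$$

[CL] state that the two forms are equal, so we regard $\rho_k$ as an indexing slip. It involves an epoch that is never run. It is also infinite at $k=j_0=0$, because $c_0=\infty$. Read literally, the printed bound on $\varepsilon_K(\alpha)$ is therefore infinite and holds trivially. The substance of the theorem is the product form.

**Corollary 4.5** (The Bound of Chen and Liu). *If $L_T\ge1$, then (6) and (7) hold with $1/A_{t_k}$ replaced by the product form. The printed form is also valid for each $j_0$ such that all $\rho_k\ge1$.*

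This is immediate from $A_{t_k}\ge1$. The condition $L_T\ge1$ excludes no algorithm, because the proximal map of every proper closed convex function is $1$-Lipschitz [Beck, 2017, Theorem 6.42]. It includes the values used in [CL], namely $L_T=2$ as a general bound and $L_T=1$ in their examples.

The remaining readings of the original statement are false.

**Proposition 4.6** (Necessity of the Corrections).

1. *For every $L_T\in(0,1)$, both forms can fail for a fixed $j_0$. The product form can fail even after the average (7).*
2. *The printed form can fail for a fixed $j_0$ even with $L_F=L_T=1$ and constant noise.*
3. *Suppose that several blocks are trained together, and that Assumption 3.1 is checked only for each block with the others fixed. Then the privacy loss can exceed the sum of the blockwise bounds (6).*

Appendix C gives the examples. In each of them, the output for a fixed partition is Gaussian, so its privacy loss can be computed exactly.

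## 5 Discussion and Future Works

**Comparison with the Log-Sobolev Proof.** The original argument propagates a log-Sobolev inequality through the updates and differentiates the divergence along the heat flow. It bounds this derivative by a Rényi version of the log-Sobolev inequality. It then solves a differential inequality in time and order, and tracks the changing order across epochs. None of these steps is needed here. We also avoid the hypothesis of [CL, Theorem C.2] that the proximal map transforms densities by a linear function.

**Comparison with Shift Arguments.** A proof by shifts first sets up a shifted divergence or an interpolating process. It controls both a distance and a divergence along the trajectory, which gives a bound with one free parameter per step. To reach (6), one must still choose feasible parameters for an arbitrary noise schedule and compare their cost with the decay factors. Our proof keeps only the one-step translation of the noise, and the single identity (9) below replaces the rest. The gain is in simplicity: optimized shifts can give numerically smaller bounds than (6).

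**Further Extensions.** The induction does not use the periodicity of $I$. It applies to any fixed sequence of batches, with $\min I$ in place of $j_0$. It also allows any initial value $1/c_0\ge0$ in (3). A bound for interacting blocks from blockwise constants would require control of the interaction, by Proposition 4.6(3). We do not prove such a bound here.

## 6 Conclusion

The corrected hidden state bound of Chen and Liu follows from one invariant. The steps after time $t$ hide the current state as well as Gaussian noise of variance $(A_t-1)/c_t$ does, apart from the cost of the remaining uses of the differing record. The log-Sobolev constants enter only through their recursion.

## A Notation Table

| Symbol | Meaning | Where |
|---|---|---|
| $m,\ K,\ N$ | Batches per epoch, epochs, total steps | Sec. 3.1 |
| $j_0,\ t_k,\ I$ | Batch and steps that use the differing record | Sec. 3.1 |
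| $F_t,\ F_t',\ T$ | Gradient steps and proximal map | Eq. (1) |
| $\sigma_t^2$ | Noise variance $2\eta\,o(k,j)$ | Eq. (1) |
| $s$ | Sensitivity $\eta S_g/b$ of one step | Assumption 3.1 |
| $c_t,\ A_t$ | Constants that define the decay | Eqs. (3), (4) |
| $r_t,\ B_t$ | Coefficients of the invariant | App. B.3 |

## B Privacy Loss Analysis

### B.1 Proof of Lemma 4.1

*Proof.* The joint law $\mu(dz)P_z(dw)$ has density $G(z,w)=\frac{d\mu}{d\nu}(z)\frac{dP_z}{dQ_z}(w)$ with respect to $\nu(dz)Q_z(dw)$. Take expectations under the latter law. The two mixtures are the $w$-marginals, so their likelihood ratio is $\mathbb E[G\mid w]$. Jensen's inequality gives

$$\mathbb E\big[\mathbb E[G\mid w]^\alpha\big]\le\mathbb E[G^\alpha]\le\int\Big(\frac{d\mu}{d\nu}\Big)^\alpha e^{(\alpha-1)\varepsilon(z)}\,d\nu.\qquad\square$$

### B.2 Proof of Lemma 4.3

*Proof.* Put $h=\frac{r}{r+\sigma^2}(x-y)$. The law $\mathbb EP_{x+\xi}$ is the mixture of $P_z$ over $z\sim\mathcal N(x,\sigma^2\mathbf I)$. The law $\mathbb EQ_{y+\xi}$ is the mixture of $Q_{z-h}$ over $z\sim\mathcal N(y+h,\sigma^2\mathbf I)$. By Lemma 4.1 and (5), their divergence is at most

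$$\frac\alpha2\Big(\frac{\|x-y-h\|^2}{\sigma^2}+\frac{\|h\|^2}{r}+B\Big)=\frac\alpha2\Big(\frac{\|x-y\|^2}{r+\sigma^2}+B\Big).$$

This includes the case $r=0$, where $h=0$. $\square$

### B.3 Proof of Theorem 4.4

*Proof.* Fix the partition. For $j_0\le t\le N$, put

$$r_t=\frac{A_t-1}{c_t}\ge0,\qquad B_t=\sum_{u\in I,\ u\ge t}\frac{s^2}{A_u\sigma_u^2}.$$

For $t<N$, we have

$$\frac{r_{t+1}}{L_T^2}+\sigma_t^2=(A_{t+1}-1)\frac{L_F^2}{c_t}+A_{t+1}\sigma_t^2=L_F^2r_t+A_t\sigma_t^2\,\mathbf 1_{t\in I}.\tag{9}$$

The first equality is (3). The second holds because $A_t=A_{t+1}$ for $t\in I$, and $A_t=A_{t+1}(1+c_t\sigma_t^2/L_F^2)$ otherwise.

Let $P^t_x$ be the law of the output on $D$ when the run starts from $x$ at time $t$. Define $Q^t_y$ in the same way for $D'$. We show by backward induction that $(P^t,Q^t)$ is $(r_t,B_t)$-close.

At $t=N$, the two laws are the point masses at $x$ and $y$. They are $(0,0)$-close, as required.

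Suppose that the claim holds at $t+1$. Since $T$ is $L_T$-Lipschitz, the kernels $z\mapsto P^{t+1}_{T(z)}$ and $z\mapsto Q^{t+1}_{T(z)}$ are $(r_{t+1}/L_T^2,B_{t+1})$-close. By (1), we have $P^t_x=\mathbb E P^{t+1}_{T(F_t(x)+\xi_t)}$ and $Q^t_y=\mathbb E Q^{t+1}_{T(F'_t(y)+\xi_t)}$. Therefore

$$\begin{aligned}
\frac2\alpha D_\alpha(P^t_x\|Q^t_y)
&\le\frac{\|F_t(x)-F'_t(y)\|^2}{r_{t+1}/L_T^2+\sigma_t^2}+B_{t+1}&&\text{by Lemma 4.3}\\
&\le\frac{\big(L_F\|x-y\|+s\,\mathbf 1_{t\in I}\big)^2}{L_F^2r_t+A_t\sigma_t^2\,\mathbf 1_{t\in I}}+B_{t+1}&&\text{by (2) and (9)}\\
&\le\frac{\|x-y\|^2}{r_t}+B_t .
\end{aligned}$$

For $t\notin I$, the last step is an equality. For $t\in I$, it is the Cauchy–Schwarz inequality $\frac{(a+a')^2}{v+v'}\le\frac{a^2}{v}+\frac{a'^2}{v'}$, which also holds at $v=0$ under our conventions. This completes the induction.

The two runs use the same maps before step $j_0$, so $\theta_{j_0}$ and $\theta'_{j_0}$ have a common law $\mu$. Apply the claim at $t=j_0$ with $x=y$, and then Lemma 4.1 with $\nu=\mu$. This gives $D_\alpha(\theta_N\|\theta_N')\le\frac\alpha2B_{j_0}$. Substituting $s=\eta S_g/b$ and $\sigma_{t_k}^2=2\eta\,o(k,j_0)$ yields (6).

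Finally, apply Lemma 4.1 with $\mu=\nu$ equal to the law of the partition. Since $j_0$ is uniform on $\{0,\dots,m-1\}$, this yields (7). $\square$

## C Proof of Proposition 4.6

In all examples, $\eta=b=1$, the initial point is $0$, and the records lie in $[0,S]$. The dataset $D'$ consists of zeros, and $D$ has one of them replaced by $S$. We write $x_t$ for the record used at step $t$.

### C.1 The Exponent

Fix $\lambda\in(0,1)$. On $\mathbb R$, take the loss $-x\theta$ and the regularizer $\frac{1-\lambda}{2\lambda}\theta^2$. Then $F_t(\theta)=\theta+x_t$ and $T(\theta)=\lambda\theta$, so $L_F=1$, $L_T=\lambda$ and $s=S$. The output is $\theta_N=\sum_{t<N}\lambda^{N-t}(x_t+\xi_t)$. By (5),

$$D_\alpha(\theta_N\|\theta'_N)=\frac{\alpha S^2}{2}\cdot\frac{\big(\sum_{t\in I}\lambda^{N-t}\big)^2}{\sum_{t<N}\lambda^{2(N-t)}\sigma_t^2}.\tag{10}$$

*The product form.* Take $K=2$ and choose $m$ with $1-1/m>\lambda^2$. Set $\sigma_t^2=\delta^{N-1-t}$ and let $\delta\to0$. For $u\ge1$ we have $1/c_u\sim\lambda^2\sigma_{u-1}^2$, so every factor in (4) eventually exceeds $1/\delta$.

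Suppose that $t\in I$ is followed by $\ell\ge1$ further steps. At least $(1-1/m)\ell$ of them lie outside $I$, so

$$\sigma_t^{-2}A_t^{-1/\lambda^2}\le\delta^{\,\ell\,((1-1/m)/\lambda^2-1)}\longrightarrow0 .$$

Only the term $t=N-1$ can survive. The claimed bound is thus at most $\alpha S^2/2+o(1)$ for every $j_0$, and hence also after the average (7). For $j_0=m-1$, however, (10) tends to the larger value $(1+\lambda^m)^2\alpha S^2/2$.

Now let the partition be random. The output law on $D'$ does not depend on the partition. The output law on $D$ is at least $1/m$ times its law given $j_0=m-1$. The divergence is therefore at least

$$(1+\lambda^m)^2\frac{\alpha S^2}{2}-\frac{\alpha}{\alpha-1}\log m-o(1).$$

This exceeds the claimed bound if we fix $S$ large and then take $\delta$ small.

*The printed form.* Take $K=1$, $m=3$ and $j_0=1$. Let $\sigma_0^2=\sigma_1^2=\delta$, and let all later variances be $1$. As $\delta\to0$, the factor $\rho_0$ stays bounded and $A_1$ has order $1/\delta$. The claimed bound is $O(\delta^{1/\lambda^2-1})$, which tends to $0$. The true value (10) tends to $\lambda^2\alpha S^2/2>0$.

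### C.2 The Indices

Let $\theta=(v,w)\in\mathbb R^2$, with loss $(v-x)^2/2$ and no regularizer. Then $F_t(v,w)=(x_t,w)$, so $L_F=L_T=1$ and $s=S$. Take $K=1$, $m=4$, $j_0=3$ and unit variances, so that $c_t=1/t$.

The first output coordinate is $x_3$ plus a standard Gaussian. The second is independent of it and does not depend on the data. The divergence is thus $\alpha S^2/2$, which equals our bound (6). The printed form multiplies this value by

$$\rho_0=\frac43\cdot\frac47\cdot\frac87=\frac{128}{147}<1.$$

### C.3 Interacting Blocks

Take two scalar blocks with the multi-convex loss $-\theta\psi-x\theta$ and no regularizer. With independent standard Gaussian noise, the updates are

$$\theta_{t+1}=\theta_t+\psi_t+x_t+\xi_t,\qquad \psi_{t+1}=\psi_t+\theta_{t+1}+\zeta_t .$$

With the other block fixed, each gradient step is a translation, so $L_F=L_T=1$. The sensitivities are $S$ for $\theta$ and $0$ for $\psi$. For $K=1$, $m=2$ and $j_0=0$, we have $A_0=2$. The blockwise bounds (6) therefore sum to $\alpha S^2/4$.

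On the other hand, $\theta_2=2x_0+x_1+2\xi_0+\zeta_0+\xi_1$ has variance $6$, and its mean differs by $2S$ between the datasets. Releasing $\theta_2$ alone thus costs $\alpha S^2/3>\alpha S^2/4$. $\square$
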